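# Why does SODA accelerate in Schatten-$p$ norms? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pethick (2026) showed that the SODA optimizer accelerates in $p$-norm geometries with $p>2$ while tolerating heavy-tailed gradient noise. We give a short, self-contained proof of this theorem in its general Hölder-smooth form, for the same iterates, assumptions and stepsizes. The proof compares two consecutive tangent planes of the objective at one common point. Convexity alone then handles the primal extrapolation, and smoothness enters through a single second difference. The same argument gives the non-accelerated theorem, includes $p=2$, and allows more extrapolation.

## 1 Introduction

Muon (Jordan et al., 2024) and its finite Schatten-$p$ relatives have renewed interest in stochastic optimization outside Euclidean geometry. The SODA template of Pethick et al. (2026) describes their momentum, weight decay and choice of norm in one recursion. For this template, Pethick (2026), cited below as [P], proved an accelerated rate for $p>2$ and used it to decide which $p$ suits which training budget.

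The proof in [P] works with powers of dual norms. Its regret bound produces $q$-th powers of gradient differences, where $q=p/(p-1)$. Its online-to-batch conversion produces $(1+\nu)/\nu$-th powers, where $\nu$ is the Hölder exponent of the gradient. Much of the work goes into obtaining these two powers and then reconciling them. We therefore ask:

<p align="center"><i>Can the rate be proved without forming either power?</i></p>

It can. We keep the step lengths of the algorithm as unknowns until the last line, and we measure gradient variation by the height of the objective above its tangent planes.

**Contributions.**

(i) We reprove the main theorem of [P] (Theorem A.5 there, with smooth case Corollary 3.2). In the notation of Section 3, it gives the rate
$$
O\!\left(\frac{\tau^{1+\nu}LR^{1+\nu}}{n^{(1+(p+1)\nu)/p}}+\frac{\sigma R}{n^{1/p}}\right).
$$
Our statement is Theorem A.6. Its proof consists of three short lemmas and one substitution, and it quotes nothing beyond the inequalities of Hölder and Jensen. Table 1 lists the steps that disappear.

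(ii) The argument holds for arbitrary averaging weights. The accelerated and non-accelerated theorems, which are proved separately in [P], each reduce to estimating two vector norms.

(iii) The conclusion is slightly stronger. The case $p=2$ needs no separate treatment, the admissible extrapolation no longer shrinks with $\nu$, and an explicit stepsize gives a constant independent of $p$ and $\nu$.

*Table 1: The two proofs, task by task.*

| Task | In [P] | Here |
|---|---|---|
| Regret | Fenchel conjugates, and duality of uniform convexity and smoothness | Growth of a uniformly convex function around its minimizer |
| Extrapolation | Four-term Bregman identity, three-way splitting of gradients, tuned constant $c_\nu$ | $x^k$ lies between $x^{k-1}$ and $y^k$ |
| Smoothness | Hölder co-coercivity, quoted and applied twice per step | One second difference |
| First iteration | Separate estimate and stepsize check | Same estimate as the other iterations |
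| Stepsize | Maximize a difference of two powers, then solve two balance equations | Hölder's inequality, and $ct^2-t^p/p$ is bounded above |

## 2 Method

We work in a finite-dimensional space $\mathcal X$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The goal is to minimize $f:\mathcal X\to\mathbb R$ over the domain of a proper closed convex function $h$, which may encode constraints. Starting from $m^0=0$ and $x^0=y^0=z^0\in\arg\min h$, SODA draws a stochastic gradient $g^k$ at $y^k$ and sets
$$
\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kg^k,\\
\bar m^{k+1}&=(1-\bar\alpha_k)m^{k+1}+\bar\alpha_kg^k,\\
z^{k+1}&\in\arg\min_u\ \gamma_k\langle\bar m^{k+1},u\rangle+h(u),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1},\\
y^{k+1}&=(1-\bar\lambda_k)x^{k+1}+\bar\lambda_kz^{k+1}.
\end{aligned}\tag{SODA}
$$

Given a stepsize $\eta>0$ and weights $a_k>0$, put $A_k=a_0+\dots+a_k$ and $A_{-1}=0$. We always take
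$$
\alpha_k=\frac{a_k}{A_k},\qquad
\bar\alpha_k=\lambda_k=\frac{a_{k+1}}{A_{k+1}},\qquad
\gamma_k=\eta A_{k+1},\qquad
0\le\bar\lambda_k\le\frac{\lambda_k}{2}.\tag{1}
$$
The two parameterizations of [P] are $a_k=1$ and $a_k=k+1$. There the extrapolation must satisfy $\bar\lambda_k\le c_\nu\lambda_k$ with $c_\nu\le3^{-1/\nu}\nu/(1+\nu)\le1/6$, so (1) contains every choice allowed in [P].

Set $g^{-1}=0$. Since $A_km^{k+1}=\sum_{i\le k}a_ig^i$, the recursion unrolls, for $k\ge0$, to
$$
z^k\in\arg\min_u\ h(u)+\langle v^k,u\rangle,\qquad
v^k:=\eta\Big(\sum_{i<k}a_ig^i+a_kg^{k-1}\Big),\tag{2}
$$
$$
A_kx^k=A_{k-1}x^{k-1}+a_kz^k.\tag{3}
$$

### 2.1 Norm choices

The main example is $h(u)=\frac1p\|u-z^0\|_p^p$, where $p\ge2$ and $\|\cdot\|_p$ is the $\ell_p$ or Schatten-$p$ norm. Both norms satisfy the inequality of Clarkson (1936) and McCarthy (1967),
$$
\|u+v\|_p^p+\|u-v\|_p^p\le2^{p-1}\big(\|u\|_p^p+\|v\|_p^p\big).
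$$
Hence, for $\zeta\in\partial h(v)$,
$$
h(u)-h(v)-\langle\zeta,u-v\rangle\ \ge\ h(u)+h(v)-2h\big(\tfrac{u+v}2\big)\ \ge\ \tfrac{2^{1-p}}p\|u-v\|_p^p.
$$
So Definition 1 below holds with $\mu=2^{1-p}$, and the radius $R$ in (4) lies between $R_p:=\|x^\star-z^0\|_p$ and $2R_p$. The value $\mu=2^{2-p}$ used in [P] gives the same stepsizes and rates up to absolute constants.

## 3 Analysis

Fix $p\ge2$, its conjugate $q=p/(p-1)$, and a minimizer $x^\star$ of $f$ over $\operatorname{dom}h$. The following hypotheses are those of [P]. They are in force in every statement below.

**Definition 1** ($p$-uniform convexity). We call $h$ *$p$-uniformly convex with constant $\mu>0$* when
$$
h(u)\ge h(v)+\langle\zeta,u-v\rangle+\tfrac\mu p\|u-v\|^p
\qquad(u,v\in\mathcal X,\ \zeta\in\partial h(v)).
$$

**Assumption 1** (Convexity). $f$ is convex, and $h$ satisfies Definition 1.

**Assumption 2** (Hölder smoothness). $f$ is differentiable, and there are $\nu\in(0,1]$ and $L\ge0$ with $\|\nabla f(u)-\nabla f(v)\|_*\le L\|u-v\|^\nu$ on all of $\mathcal X$.

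**Assumption 3** (Unbiasedness). $\mathbb E[g^k\mid\mathcal F_{k-1}]=\nabla f(y^k)$, where $\mathcal F_{k-1}$ is the history before $g^k$ is drawn.

**Assumption 4** (Gradient variation). There are $\tau\ge1$ and $\sigma\ge0$ such that, for all $k\ge0$,
$$
\big(\mathbb E\|g^k-g^{k-1}\|_*^q\big)^{1/q}\le\tau\big(\mathbb E\|\nabla f(y^k)-\nabla f(y^{k-1})\|_*^q\big)^{1/q}+\sigma.
$$
As in the proofs of [P], the case $k=0$ is read with $g^{-1}=0$ and $y^{-1}=x^\star$.

We write
$$
D:=h(x^\star)-\inf h,\qquad R:=(D/\mu)^{1/p}.\tag{4}
$$
For the stepsizes below to be positive and finite, we take $D>0$ and $L+\sigma>0$. We first state the results for smooth objectives.

**Corollary 3.1** (Non-accelerated parameterization). *Let $\nu=1$ and $n\ge1$. Use (1) with $a_k=1$ and*
$$
\eta=\frac{\theta D}{n\mathcal E},\qquad
\mathcal E=\frac{\tau^2LR^2}{n}+\frac{\sigma R}{n^{1/p}},
$$
*where $\theta>0$ is arbitrary if $p>2$, and $\theta\le1/6$ if $p=2$. Then $\mathbb E[f(x^{n-1})-f(x^\star)]=O_{p,\theta}(\mathcal E)$.*

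**Corollary 3.2** (Accelerated parameterization). *Let $\nu=1$ and $n\ge1$. Use (1) with $a_k=k+1$ and*
$$
\eta=\frac{\theta D}{n^2\mathcal E},\qquad
\mathcal E=\frac{\tau^2LR^2}{n^{1+2/p}}+\frac{\sigma R}{n^{1/p}},
$$
*where $\theta>0$ is arbitrary if $p>2$, and $\theta\le1/24$ if $p=2$. Then $\mathbb E[f(x^{n-1})-f(x^\star)]=O_{p,\theta}(\mathcal E)$. For $\theta=1/24$ the bound is $96\,\mathcal E$.*

These are the cases $\nu=1$ of Theorems A.5 and A.6.

**Idea of the proof.** The regret of the sequence $z^k$ exceeds the weighted error of $x^{n-1}$ by a surplus, which is made of heights of $f$ above its tangent planes. If two tangent planes of a smooth convex function are both nearly tight at one point, their slopes nearly agree. The surplus therefore pays for $\nabla f(y^k)-\nabla f(y^{k-1})$, which is the prediction error of an optimistic method apart from noise.

The point at which to compare the planes taken at $y^{k-1}$ and $y^k$ is $x^{k-1}$. With this choice, no gradient at the averaged iterates has to be tracked.

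## 4 Regimes

The comparison of geometries in [P] lets $p$ vary, so a constant that does not depend on $p$ is useful. Take $h$ as in Section 2.1, let $d$ be the number of coordinates or singular values, and let $f$ be $L_\infty$-smooth in the $\infty$-norm. As observed in [P], one may take $L=L_\infty$, and $R_p\le d^{1/p}R_\infty$. Corollary 3.2 with $\theta=1/24$ then gives
$$
\mathbb E[f(x^{n-1})-f(x^\star)]\le
384\,\frac{\tau^2L_\infty R_\infty^2}{n}\Big(\frac dn\Big)^{2/p}
+192\,\sigma R_\infty\Big(\frac dn\Big)^{1/p},
$$
where $\tau$ and $\sigma$ refer to the chosen $p$. The first term shows the threshold $n\approx d$ found in [P]. For $p=\max\{2,\log d\}$ it is $O(\tau^2L_\infty R_\infty^2/n)$, with no logarithmic factor.

**Limitations.** As in [P], the objective is convex, the guarantee holds in expectation, and the stepsize depends on the horizon and the problem constants.

## 5 Related work

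The theorem and the route through regret and online-to-batch conversion come from [P]. That paper extends the strongly convex analysis of Pethick et al. (2026), and both adapt Defazio et al. (2024, Thm. 5). We know of no other proof of the theorem for $p>2$.

Several of our ingredients are classical. Lemma A.1 is the usual primal analysis of optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013; Orabona, 2019), with the negative movement terms retained as in Kavis et al. (2019). The identity that opens Lemma A.2 is a form of the anytime conversion of Cutkosky (2019). Paying for gradient variation with the surplus of that conversion is the idea of Joulani et al. (2020), and a similar cancellation drives gradient extrapolation (Lan and Zhou, 2018; Ilandarideva et al., 2023).

The second-difference argument in Lemma A.3 is the one behind Šmulyan's differentiability criterion (see Borwein and Vanderwerff, 2010). It can be viewed as a two-plane form of co-coercivity in which the scale has not been optimized. Absorbing noise and smoothness errors into a power of the step length follows Lan (2012). Our contribution is to treat the extrapolation by convexity at the common point $x^{k-1}$, and to tie the free scale in Lemma A.3 to the step length. Together these remove the steps listed in Table 1.

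Related rates are known for other algorithms. Acceleration with uniformly convex regularizers goes back to Nemirovskii and Nesterov (1985); see also Diakonikolas and Guzmán (2021) and d'Aspremont et al. (2022). Vural et al. (2022) use such regularizers against heavy tails, and Nie et al. (2026) develop parallel heavy-tailed methods in $\ell_p$. Li et al. (2026) analyze an adaptive optimistic method with a squared $p$-norm regularizer, for exact gradients and without constraints. None of these results concerns the stochastic, extrapolated iterates of SODA.

## 6 Conclusion

The acceleration of SODA follows from three facts: $z^k$ minimizes a uniformly convex function, $x^k$ lies between $x^{k-1}$ and $y^k$, and $f$ has small second differences. The averaging weights affect the resulting bound only through their sum and two vector norms, so one argument covers both parameterizations and every $p\ge2$.

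## A Proofs

### A.1 Preliminaries

Fix $n\ge1$ and parameters as in (1). Sums over $k$ run from $0$ to $n-1$. After subtracting constants we may assume $h(z^0)=0$ and $f(x^\star)=0$. For a random primal or dual vector $X$, let $\|X\|_{\mathbb L^r}=(\mathbb E\|X\|^r)^{1/r}$, using the corresponding norm. Subscripts on $O$ and $\asymp$ list the parameters on which the hidden constants may depend.

The output $x^{n-1}$ does not depend on $z^n$, so we may pad the sequences at both ends:
$$
x^{-1}=y^{-1}=z^n:=x^\star.
$$
For $k\ge-1$, the height of $f$ above its tangent plane at $y^k$ is
$$
e_k(u):=f(u)-f(y^k)-\langle\nabla f(y^k),u-y^k\rangle.
$$
This function is convex, nonnegative, and zero at $y^k$. For $0\le k<n$, define
$$
\varepsilon_k:=e_k(x^{k-1})+e_{k-1}(x^{k-1}),\qquad
\delta_k:=\nabla f(y^k)-\nabla f(y^{k-1}),\qquad
\rho_k:=\|z^{k+1}-z^k\|_{\mathbb L^p}.
$$
Finally, let $B_0:=a_0$, let $B_k:=A_{k-1}$ for $k\ge1$, and put
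$$
\mathrm{Reg}:=\sum_ka_k\langle\nabla f(y^k),z^k-x^\star\rangle.
$$

**Integrability.** Suppose inductively that $g^i\in\mathbb L^q$ for $i<k$. Definition 1 and (2) give $\frac\mu p\|z^k-z^0\|^p\le h(z^k)\le\|v^k\|_*\|z^k-z^0\|$, so $z^k,x^k,y^k\in\mathbb L^p$. Since $\nabla f$ grows at most linearly, $\nabla f(y^k)\in\mathbb L^p$, and Assumption 4 gives $g^k\in\mathbb L^q$. As $f$ grows at most quadratically and $p\ge2$, all expectations below are finite.

### A.2 Technical lemmas

**Lemma A.1** (Regret).
$$
\mathbb E\,\mathrm{Reg}\le\frac D\eta+\sum_k\Big[a_k\rho_k\big(\tau\|\delta_k\|_{\mathbb L^2}+\sigma\big)-\frac{\mu}{p\eta}\rho_k^p\Big].
$$

*Proof.* Let $\Phi_k(u)=h(u)/\eta+\sum_{i<k}a_i\langle g^i,u-z^i\rangle$. By (2) we have $-v^k\in\partial h(z^k)$, so Definition 1 gives
$$
\Phi_k(u)+a_k\langle g^{k-1},u-z^k\rangle\ge\Phi_k(z^k)+\tfrac{\mu}{p\eta}\|u-z^k\|^p
\qquad\text{for all }u.
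$$
At $u=z^{k+1}$ this reads
$$
\Phi_{k+1}(z^{k+1})-\Phi_k(z^k)\ge a_k\langle g^k-g^{k-1},z^{k+1}-z^k\rangle+\tfrac{\mu}{p\eta}\|z^{k+1}-z^k\|^p.
$$
Sum over $k$ and take expectations. The left side telescopes to $\Phi_n(x^\star)=D/\eta-\sum_ka_k\langle g^k,z^k-x^\star\rangle$. Its mean is $D/\eta-\mathbb E\,\mathrm{Reg}$ by Assumption 3, because $z^k$ is $\mathcal F_{k-1}$-measurable. On the right, Hölder's inequality, Assumption 4 and $q\le2$ give
$$
\mathbb E\langle g^k-g^{k-1},z^{k+1}-z^k\rangle\ge-\rho_k\big(\tau\|\delta_k\|_{\mathbb L^2}+\sigma\big).\qquad\blacksquare
$$

**Lemma A.2** (Online-to-batch conversion). *On every sample path,*
$$
A_{n-1}f(x^{n-1})+\frac13\sum_kB_k\varepsilon_k\le\mathrm{Reg}.
$$

*Proof.* Put $U_k=B_ke_k(x^{k-1})$ and $V_k=A_ke_k(x^k)$. Then $V_{-1}=V_0=0$ and $B_k\varepsilon_k=U_k+V_{k-1}$. The function $f-e_k$ is affine with slope $\nabla f(y^k)$, so (3) gives
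$$
\begin{aligned}
a_k\langle\nabla f(y^k),z^k-x^\star\rangle
&=A_k(f-e_k)(x^k)-A_{k-1}(f-e_k)(x^{k-1})+a_ke_k(x^\star)\\
&\ge A_kf(x^k)-A_{k-1}f(x^{k-1})+U_k-V_k.
\end{aligned}\tag{5}
$$
Here the term $a_ke_k(x^\star)$ equals $U_0$ when $k=0$ and is dropped otherwise.

For $k\ge1$, (3) and (1) give
$$
y^k-x^k=\bar\lambda_{k-1}(z^k-x^k)=\beta\,(x^k-x^{k-1}),
\qquad0\le\beta:=\frac{\bar\lambda_{k-1}A_{k-1}}{a_k}\le\frac{A_{k-1}}{2A_k}.
$$
Thus $x^k=(y^k+\beta x^{k-1})/(1+\beta)$. Since $e_k$ is convex, nonnegative and zero at $y^k$, we get $e_k(x^k)\le\beta e_k(x^{k-1})$. Hence $V_k\le U_k/2$, which also holds for $k=0$. It follows that
$$
\sum_k(U_k-V_k)\ge\frac13\sum_k(U_k+V_k)\ge\frac13\sum_k(U_k+V_{k-1})=\frac13\sum_kB_k\varepsilon_k.
$$
Summing (5) over $k$ finishes the proof. $\blacksquare$

**Lemma A.3** (Nearly tight tangents have nearby slopes). *For every real $t\ge0$,*
$$
t\,\|\delta_k\|_{\mathbb L^2}\le\mathbb E\,\varepsilon_k+Lt^{1+\nu}.
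$$

*Proof.* Let $x=x^{k-1}$ and $w\in\mathcal X$. By Assumption 2 and $2^\nu\le1+\nu$,
$$
f(x+w)+f(x-w)-2f(x)=\int_0^1\langle\nabla f(x+rw)-\nabla f(x-rw),w\rangle\,dr\le L\|w\|^{1+\nu}.
$$
Expanding the definitions of $e_k$ and $e_{k-1}$ therefore gives
$$
0\le e_k(x+w)+e_{k-1}(x-w)\le\varepsilon_k-\langle\delta_k,w\rangle+L\|w\|^{1+\nu}.
$$
So on every sample path, $t\|\delta_k\|_*\le\varepsilon_k+Lt^{1+\nu}$ for all $t\ge0$.

We may assume $\|\delta_k\|_{\mathbb L^2}>0$. Replace $t$ by $tZ$, where $Z=\|\delta_k\|_*/\|\delta_k\|_{\mathbb L^2}$, and take expectations. The left side becomes $t\|\delta_k\|_{\mathbb L^2}$, and $\mathbb EZ^{1+\nu}\le(\mathbb EZ^2)^{(1+\nu)/2}=1$. $\blacksquare$

### A.3 Hölder-smooth theorems

Write $|\cdot|_r$ for the $\ell_r$ norm of a sequence indexed by $0\le k<n$. Define $s\in(1,\infty]$ by $\frac1s=1-\frac{1+\nu}p$, and set
$$
b_k:=\frac{a_k^{1+\nu}}{B_k^\nu},\qquad
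M:=\sigma R\,|a|_q+3\tau^{1+\nu}LR^{1+\nu}|b|_s.
$$

**Proposition A.4** (Arbitrary weights). *If $\eta M\le cD$, then*
$$
\mathbb E[f(x^{n-1})-f(x^\star)]\le\frac{C\,D}{\eta A_{n-1}},\qquad
C:=1+c+\sup_{T\ge0}\Big(cT^2-\frac{T^p}p\Big).
$$
*If $p>2$, then $C$ is finite for every $c$. If $c\le\frac12$, then $C\le2$ for every $p\ge2$.*

*Proof.* Apply Lemma A.3 with the deterministic number $t=3\tau a_k\rho_k/B_k$ and multiply by $B_k/3$. As $3^\nu\le3$,
$$
\tau a_k\rho_k\|\delta_k\|_{\mathbb L^2}\le\tfrac13B_k\,\mathbb E\varepsilon_k+3\tau^{1+\nu}Lb_k\rho_k^{1+\nu}.
$$
Insert this into Lemma A.1 and compare with Lemma A.2. The terms $\mathbb E\varepsilon_k$ cancel, leaving
$$
A_{n-1}\mathbb Ef(x^{n-1})\le\frac D\eta+\sigma\sum_ka_k\rho_k+3\tau^{1+\nu}L\sum_kb_k\rho_k^{1+\nu}-\frac\mu{p\eta}\sum_k\rho_k^p.
$$
Let $T=|\rho|_p/R$. By Hölder's inequality, the first two sums are at most $|a|_qRT$ and $|b|_s(RT)^{1+\nu}$. Both $T$ and $T^{1+\nu}$ are at most $1+T^2$, and $\mu R^p=D$. Hence
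$$
A_{n-1}\mathbb Ef(x^{n-1})\le\frac D\eta+M(1+T^2)-\frac D\eta\cdot\frac{T^p}p
\le\frac D\eta\Big(1+c+cT^2-\frac{T^p}p\Big).
$$
The supremum over $T$ is finite when $p>2$. For $c\le\frac12$ it is at most $\frac12-\frac1p$, since $T^2/2-T^p/p$ is maximal at $T=1$. $\blacksquare$

It remains to estimate $|a|_q$ and $|b|_s$ for the two choices of weights. Put
$$
\kappa:=\frac{1+(p+1)\nu}{p},\qquad\text{so that}\qquad\frac1s-\nu=1-\kappa.
$$

**Theorem A.5** (Non-accelerated rate; [P, Thm. A.3]). *Let Assumptions 1–4 hold and let $n\ge1$. Run SODA with*
$$
\alpha_k=\tfrac1{k+1},\qquad\bar\alpha_k=\lambda_k=\tfrac1{k+2},\qquad0\le\bar\lambda_k\le\tfrac{\lambda_k}2,\qquad\gamma_k=\eta(k+2).
$$
*Let $\Lambda_n=(\log(\mathrm en))^{(p-1-\nu)/p}$ if $\kappa=1$, and $\Lambda_n=1$ otherwise. Set*
$$
\mathcal E_{\rm na}:=\frac{\tau^{1+\nu}LR^{1+\nu}\Lambda_n}{n^{\min\{1,\kappa\}}}+\frac{\sigma R}{n^{1/p}}.
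$$
*If $p>2$ and $\eta\asymp_{p,\nu}D/(n\mathcal E_{\rm na})$, then $\mathbb E[f(x^{n-1})-f(x^\star)]=O_{p,\nu}(\mathcal E_{\rm na})$. The same holds for $p=2$ when the constant in the stepsize is small enough.*

*Proof.* Here $a_k=1$, $A_{n-1}=n$ and $b_k=\max\{k,1\}^{-\nu}$, so $|a|_q=n^{1-1/p}$. For finite $s$, compare $\sum k^{-\nu s}$ with an integral. This bounds $|b|_s$ by a constant times $n^{1-\kappa}$, $(\log(\mathrm en))^{1/s}$ or $1$, according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. If $s=\infty$, that is $p=2$ and $\nu=1$, then $|b|_s=1$.

Thus $M\le Kn\mathcal E_{\rm na}$ for some $K=K(p,\nu)$, with $K(2,1)=3$. For $\eta=\theta D/(n\mathcal E_{\rm na})$, Proposition A.4 with $c=K\theta$ bounds the error by $C\mathcal E_{\rm na}/\theta$. When $p=2$, take $\theta\le1/(2K)$. $\blacksquare$

**Theorem A.6** (Accelerated rate; the main theorem, [P, Thm. A.5]). *Let Assumptions 1–4 hold and let $n\ge1$. Run SODA with*
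$$
\alpha_k=\tfrac2{k+2},\qquad\bar\alpha_k=\lambda_k=\tfrac2{k+3},\qquad0\le\bar\lambda_k\le\tfrac{\lambda_k}2,\qquad\gamma_k=\eta\tfrac{(k+2)(k+3)}2,
$$
*and set*
$$
\mathcal E:=\frac{\tau^{1+\nu}LD^{(1+\nu)/p}}{\mu^{(1+\nu)/p}\,n^{\kappa}}+\frac{\sigma D^{1/p}}{\mu^{1/p}\,n^{1/p}}.
$$

*(a) If $p>2$ and, with any fixed implied constants,*
$$
\eta\asymp_{p,\nu}\min\left\{\frac{\mu^{(1+\nu)/p}D^{(p-1-\nu)/p}}{\tau^{1+\nu}L\,n^{2-\kappa}},\ \frac{\mu^{1/p}D^{(p-1)/p}}{\sigma\,n^{(2p-1)/p}}\right\},\tag{6}
$$
*then $\mathbb E[f(x^{n-1})-f(x^\star)]=O_{p,\nu}(\mathcal E)$.*

*(b) If $p\ge2$ and $\eta=\theta D/(n^2\mathcal E)$ with $0<\theta\le\frac1{24}$, then $\mathbb E[f(x^{n-1})-f(x^\star)]\le4\mathcal E/\theta$.*

*For $h=\frac1p\|\cdot-z^0\|_p^p$ in the $\ell_p$ or Schatten-$p$ norm, $\mathcal E\asymp\tau^{1+\nu}LR_p^{1+\nu}n^{-\kappa}+\sigma R_pn^{-1/p}$ with absolute constants.*

*Proof.* Here $a_k=k+1\le n$ and $a_k^2\le4B_k$, so $b_k=a_k^{1-\nu}(a_k^2/B_k)^\nu\le4n^{1-\nu}$. Therefore
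$$
|a|_q\le n^{2-1/p},\qquad|b|_s\le4n^{1-\nu+1/s}=4n^{2-\kappa},\qquad M\le12n^2\mathcal E.
$$
Write $\eta=\theta D/(n^2\mathcal E)$. Since $A_{n-1}\ge n^2/2$, Proposition A.4 with $c=12\theta$ bounds the error by $2C\mathcal E/\theta$.

The two entries of the minimum in (6) are $D/n^2$ divided by the two terms of $\mathcal E$. So (6) says exactly that $\theta\asymp_{p,\nu}1$. As $C$ is finite and nondecreasing in $c$, this proves (a). If $\theta\le\frac1{24}$, then $c\le\frac12$ and $C\le2$, which proves (b). The last claim follows from $R_p\le R\le2R_p$, shown in Section 2.1. $\blacksquare$
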